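# EFFICIENT ESTIMATION OF THE INTERCEPT AND SLOPE DENSITY IN RANDOM COEFFICIENT REGRESSION WITH POWER-LAW DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression $Y=A+BX$, let the random pair $(A,B)$ be independent of a scalar covariate whose density is positive, continuous and has power-law tails. We estimate the density of $(A,B)$ by trigonometric least squares followed by Fourier inversion. When the projections of $(A,B)$ have bounded, jointly continuous densities, we prove a studentized central limit theorem and find the variance in closed form for every pair of tail exponents. When $(A,B)$ lies in a known rectangle, suitably tuned versions of the estimator approach the efficiency bound. There we obtain the exact local minimax constants for pointwise error over Gevrey balls, and for integrated error over Sobolev balls of order greater than 1. If the two exponents differ and the larger exceeds 2, the optimal rate contains a logarithmic gain.

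## 1. Introduction

Suppose that individuals are sampled at random and that each reports a covariate $X$ and a response $Y=A+BX$. The pair $(A,B)$ belongs to the individual, is unobserved and is independent of $X$. Its density $f$ is to be estimated from $n$ reports. Put $\Theta=\arctan X$, $R=Y\cos\Theta$ and $e_\theta=(\cos\theta,\sin\theta)$. Then $R=(A,B)\cdot e_\Theta$, so the characteristic function $\phi$ of $(A,B)$ satisfies

$$\phi(re_\theta)=E(e^{irR}\mid\Theta=\theta).\tag{1.1}$$

Angles near $\pm\pi/2$ are seen only when $|X|$ is large. The difficulty of the problem is therefore governed by the exponents $\alpha_1,\alpha_2$ with which $P(X>x)$ and $P(X<-x)$ decrease, and chiefly by $\alpha=\max(\alpha_1,\alpha_2)$.

Beran, Feuerverger and Hall (1996), hereafter BFH, estimated (1.1) by local linear regression and inverted the result. Their Theorem 4.1 asserts asymptotic normality for power-law designs, under decay conditions on three derivatives of $\phi$. It leaves the variance constant unevaluated, and they did not take up the question of optimality.

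Later work has mostly concerned rates. Hoderlein, Klemelä and Mammen (2010) obtained rates and a limit law when the angular density is bounded away from zero, which here means $\alpha\le1$. Holzmann and Meister (2020) found the pointwise minimax rate for $\alpha_1=\alpha_2>2$ over locally Hölder classes that allow unbounded intercepts. Gaillac and Gautier (2022) and Cholaquidis (2026) treat designs with an angular gap.

The closest results on exact constants come from tomography. Cavalier (2000) found the pointwise constant for analytic densities and uniform angles. Hohmann and Holzmann (2016) studied a white noise model with a known angular weight. They connected it to Toeplitz matrices and obtained exact constants in several special cases. We know of no efficient variance for the regression model with general power-law tails.

This paper supplies one. We replace the local linear step of BFH by least squares on trigonometric polynomials whose degree grows with the frequency. Theorem 4.1 gives the limit law, with an explicit and consistently estimable variance, for all $\alpha_1,\alpha_2>0$. Its assumptions on the distributions of $X$ and $(A,B)$ are weaker than those of BFH. Theorems 4.2 and 4.3 show that, for coefficients in a known rectangle, no estimator improves on the resulting constants in the local minimax sense, even if the design density is known. They concern Gevrey balls and Sobolev balls of order $s>1$, respectively.

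For $\alpha>2$ the two tails of $X$ do not contribute additively. If their exponents agree, they interact through a gamma function of complex argument. If the exponents differ, the heavier tail reduces the variance by a power of a logarithm.

We borrow several tools. The orthogonal polynomials in Section 5 are those of Askey (1982). For the related Duduchava–Roch inversion formula see Böttcher, Fukshansky, Garcia and Maharaj (2014), and for inverse Toeplitz asymptotics at a symmetric zero see Rambour and Seghier (2010). We handle the random design as in Cohen, Davenport and Leviatan (2013). The lower bounds follow the schemes of Pinsker (1980) and Gill and Levit (1995).

Section 2 defines the estimator, and Section 3 discusses computation and an example. The theorems are in Section 4 and their proofs in Section 5.

## 2. Methodology

**2.1. Estimation of $\phi$.** Transform the data to pairs $(\Theta_j,R_j)$, $1\le j\le n$. The reflected pairs $(\Theta_j+\pi,-R_j)$ also obey (1.1), so we may work on the whole circle [cf. Dunker, Eckle, Proksch and Schmidt-Hieber (2019)]. Let $\mathcal T_m$ be the space of complex trigonometric polynomials of degree at most $m$. Given $\rho,k>0$, put $m(r)=\lceil\rho r+k\rceil$. We estimate $\phi_r(\theta)=\phi(re_\theta)$ by the minimizer $\hat\phi_r$, over $q\in\mathcal T_{m(r)}$, of

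$$\sum_{j=1}^n\{|e^{irR_j}-q(\Theta_j)|^2+|e^{-irR_j}-q(\Theta_j+\pi)|^2\}.$$

The minimizer is almost surely unique when $n>m(r)$.

**2.2. Density estimation.** Fix $z=(a,b)$, a cutoff $\tau$ and a taper $w$. Define

$$\ell_r(q)=\int_0^{2\pi}q(\theta)e^{-irz\cdot e_\theta}d\theta,\qquad \hat f(z)=(2\pi)^{-2}\int_0^\tau r\,w(r/\tau)\,\ell_r(\hat\phi_r)\,dr.\tag{2.1}$$

Let $\langle g,q\rangle_n$ be the average of $g\bar q$ over the $2n$ angles. Let $\hat q_r\in\mathcal T_{m(r)}$ satisfy $\ell_r(q)=\langle q,\hat q_r\rangle_n$ for all $q\in\mathcal T_{m(r)}$. By uniqueness, $\hat q_r(\theta+\pi)=\overline{\hat q_r(\theta)}$. The normal equations then give

$$\hat f(z)=\frac1n\sum_j\hat\psi(R_j,\Theta_j),\qquad \hat\psi(y,\theta)=(2\pi)^{-2}\,\Re\int_0^\tau r\,w(r/\tau)\hat q_r(\theta)e^{-iry}dr.\tag{2.2}$$

Our variance estimator is $\hat\sigma_n^2=n^{-2}\sum_j\hat\psi(R_j,\Theta_j)^2$. Neither it nor $\hat f$ requires the design density or its tail exponents.

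## 3. Numerical properties

The coefficients of $\hat q_r$ solve a Hermitian Toeplitz system whose right-hand side consists of Bessel functions. The matrices for different $r$ are leading blocks of a single matrix, so one Cholesky factorization serves for all $r$ and $z$. We report no simulations, but the size of the constants can be seen in an example.

Suppose that $|A|\le1$, that $B$ is bounded and that $f_X(x)\sim c|x|^{-4}$ in both tails. The efficient mean squared error in Theorem 4.2 is

$$\frac{f_B(b)(1-a^2)\,\tau^4}{16\pi^2c\,n}.$$

For Student's $t$ design with three degrees of freedom, $16\pi^2c\approx522$. If the tails have different constants $c_1,c_2$, then $c$ is replaced by $c_1c_2\log(c_1/c_2)/(c_1-c_2)$. Multiplying one tail constant by 10 or 100 thus divides the error by 2.56 or 4.65. A variance proportional to $c_1^{-1}+c_2^{-1}$ could not fall by more than half.

## 4. Theory

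The variance will be seen to contain three factors: the power $\tau^3/n$ due to Radon inversion, a design factor $G$, and an average $D$ of projected densities. Write $\mathcal Rf(\cdot,\theta)$ for the density of $(A,B)\cdot e_\theta$. Our conditions are as follows.

**(C1)** The density $f_X$ is positive and continuous. As $x\to\infty$, $f_X(x)\sim c_1x^{-\alpha_1-1}$ and $f_X(-x)\sim c_2x^{-\alpha_2-1}$, where $c_i,\alpha_i>0$.

**(C2)** The function $\mathcal Rf(y,\theta)$ is bounded and jointly continuous.

**(C3)** The taper is nonnegative, nonincreasing and continuous on $[0,1]$, vanishes beyond 1 and has $w(0)=1$. The constant $\rho$ exceeds $|z|$. Both $\tau$ and $k$ diverge, and $M=m(\tau)$ satisfies $M^{\alpha\vee1}(\tau+\log n)=o(n)$.

Put $\Delta=|\alpha_1-\alpha_2|$. When $\Delta>0$, let $c_*$ be the constant of the tail with exponent $\alpha$. For $m>1$ and $|t|\le m$, define

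$$G(m,t)=\begin{cases}
\displaystyle\int_{-\pi/2}^{\pi/2}\frac{d\theta}{f_\Theta(\theta)},&\alpha<2,\\[3mm]
\displaystyle\Big(\sum_{i:\,\alpha_i=2}c_i^{-1}\Big)\log m,&\alpha=2,\\[3mm]
\displaystyle\frac{2\pi\{(m^2-t^2)/(2m)\}^{\alpha-2}}{(\alpha-2)\sqrt{c_1c_2}\,\big|\Gamma\big(\frac{\alpha-1}2+\frac{i}{2\pi}\log\frac{c_1}{c_2}\big)\big|^2},&\alpha>2,\ \Delta=0,\\[4mm]
\displaystyle\frac1{(\alpha-2)c_*}\Big\{\frac{\pi(m^2-t^2)}{\Delta\,m\log m}\Big\}^{\alpha-2},&\alpha>2,\ \Delta>0.
\end{cases}$$

Extend $f_\Theta$ with period $\pi$. Let $\mu$ be the probability measure on the circle that is proportional to $d\theta/f_\Theta$ if $\alpha<2$, and has mass $\frac12$ at each of $\pm\pi/2$ if $\alpha\ge2$. Set

$$D(z)=\int\mathcal Rf(z\cdot e_\theta,\theta)\,\mu(d\theta),\qquad f_\tau(z)=(2\pi)^{-2}\int w(|\xi|/\tau)\phi(\xi)e^{-iz\cdot\xi}d\xi.$$

Thus $D(z)=f_B(b)$ when $\alpha\ge2$. Let $E_r$ be the uniform distance from $\phi_r$ to $\mathcal T_{m(r)}$.

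**THEOREM 4.1.** *Assume* (C1)–(C3) *and $D(z)>0$. Put*

$$\sigma_n^2=\frac{D(z)}{4\pi^3n}\int_0^\tau r^2w(r/\tau)^2\,G\{m(r),ar\}\,dr.$$

*Then $\{\hat f(z)-f_\tau(z)-\beta_n\}/\sigma_n\to N(0,1)$ in distribution, and $\hat\sigma_n/\sigma_n\to1$ in probability. Here $\beta_n$ is a function of the design points which, with probability tending to 1, satisfies*

$$|\beta_n|\le C\int_0^\tau r\,G\{m(r),0\}^{1/2}E_r\,dr.\tag{4.1}$$

*If $|(A,B)|\le\rho'<\rho$ almost surely and $k/\log n\to\infty$, then $\beta_n$ may be omitted.*

For the efficiency results we suppose that $(A,B)$ lies in a known rectangle. After a change of location and scale it is $\Omega=[-1,1]\times[-b_0,b_0]$. Among continuous densities on $\mathbb R^2$ that vanish off $\Omega$, consider

$$\mathcal G=\Big\{f:\int|\phi|^2e^{2\gamma|\xi|^\nu}d\xi\le Q\Big\},\qquad \mathcal S=\Big\{f:|f|_s^2\equiv(2\pi)^{-2}\int|\xi|^{2s}|\phi|^2d\xi\le Q\Big\},$$

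where $\gamma>0$, $0<\nu<1$ and $s>1$. Call a member $f_0$ of either class *interior* if it satisfies the defining inequality strictly and is positive inside $\Omega$. Let $\mathcal G_\varepsilon$ and $\mathcal S_\varepsilon$ consist of the members with $\|f-f_0\|_\infty\le\varepsilon$. Computing $D$ under $f_0$, put

$$\lambda=\max(3,\alpha+1),\qquad v_\tau(z)=(4\pi^3)^{-1}D(z)\,\tau^3G(\tau,a\tau),\qquad V_\tau=\int_\Omega v_\tau(z)\,dz.$$

Below, infima are over all estimators, including those that use $f_X$. The symbol $\lim_n$ may be read as either $\liminf$ or $\limsup$.

**THEOREM 4.2.** *Assume* (C1)*. Let $f_0$ be interior to $\mathcal G$, let $z$ lie inside $\Omega$, and put $\tau=\{(\log n)/(2\gamma)\}^{1/\nu}$. Then*

$$\lim_{\varepsilon\downarrow0}\lim_n\frac n{v_\tau(z)}\inf_{\tilde f}\sup_{f\in\mathcal G_\varepsilon}E\{\tilde f(z)-f(z)\}^2=\frac1\lambda.$$

**THEOREM 4.3.** *Assume* (C1)*. Let $f_0$ be interior to $\mathcal S$, put $Q'=Q-|f_0|_s^2$, and let $\tau\to\infty$ solve*

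$$\tau^{2s}V_\tau=nQ'(\lambda+s)(\lambda+2s)/s.\tag{4.2}$$

*Then*

$$\lim_{\varepsilon\downarrow0}\lim_n\tau^{2s}\inf_{\tilde f}\sup_{f\in\mathcal S_\varepsilon}E\int(\tilde f-f)^2=Q'(1+2s/\lambda).$$

*If $\alpha\ge2$, then $V_\tau$ does not depend on $f_0$, and the same formulas hold for the supremum over all of $\mathcal S$, with $Q'=Q-\inf_{f\in\mathcal S}|f|_s^2$.*

In both theorems, a rescaled and truncated version of (2.1) attains the bound to within any prescribed factor greater than 1. Its tuning may depend on the class, on $f_0$ and on the design; we do not claim adaptivity.

**REMARK 4.1** (Comparison with BFH). Their condition is that derivatives of $\phi$ of order $j\le3$ be $O\{(1+|\xi|)^{-\alpha_0-j}\}$, where $\alpha_0>2$. It implies (C2) by Fourier inversion, and $E_r\le Cm(r)^{-3}(1+r)^{-\alpha_0}$ by Jackson's inequality. Hence $\beta_n=o_p(k^{-2})$ if $\alpha<4$. Since $1/k$ plays the role of their bandwidth $h_0$, their bias term of order $h_0^2$ is absent. For $\alpha\ge4$, (4.1) gives this conclusion if their condition holds up to some order $j>1+\alpha/2$.

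When $k=1/h_0\ge\tau$, our variance is also of smaller order than their expression (4.6). Part of that difference may be only apparent, since the factor $1/h$ in their (5.15) seems to us superfluous. The substantive gains are the explicit constant and, under bounded support, its optimality.

**REMARK 4.2** (Rates). The risk in Theorem 4.3 has order $n_*^{-2s/(2s+\lambda)}$. Here $n_*=n/\log n$ if $\alpha=2$, $n_*=n(\log n)^{\alpha-2}$ if $\alpha>2$ and $\Delta>0$, and $n_*=n$ otherwise. The slower pointwise rate of Holzmann and Meister (2020) does not conflict with these results, because their lower bound uses intercepts of diverging spread.

## 5. Proofs

Replacing $(X,B)$ by $(-X,-B)$ if necessary, we take $\alpha_1\le\alpha_2=\alpha$. Throughout, $\eta\in(0,\frac14)$ is fixed and is sent to 0 last. We use two smooth functions with values in $[0,1]$. The first, $\vartheta$, equals 1 on $[-1,1]$ and is supported in $[-2,2]$. The second, $h$, equals 1 on $[2\eta,1-2\eta]$ and is supported in $(\eta,1-\eta)$.

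### PROOF OF THEOREM 4.1

**Step 1: Preliminaries.** Let $p=f_\Theta/2$, a probability density on the circle. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$. By (C1), as $u\downarrow0$,

$$f_\Theta(\pi/2-u)\sim c_1u^{\alpha_1-1},\qquad f_\Theta(\pi/2+u)\sim c_2u^{\alpha-1}.$$

If $q\in\mathcal T_m$, Bernstein's inequality gives $|q|\ge\|q\|_\infty/2$ on an arc of length $1/m$. Therefore

$$\|q\|_\infty^2\le Cm^{\alpha\vee1}\|q\|^2.\tag{5.1}$$

Shifting the contour by $ic$ bounds the $j$th Fourier coefficient of $e^{iry\cdot e_\theta}$ by $\exp(r|y|\sinh c-c|j|)$. Choosing $c$ with $(1-\varepsilon)\sinh c\le c$, we obtain

$$\operatorname{dist}_\infty(e^{iry\cdot e_\theta},\mathcal T_j)\le Ce^{-c(j-x)}\quad\text{if } r|y|\le(1-\varepsilon)x\text{ and }j\ge x.\tag{5.2}$$

Call an error *negligible* if it is $O(m^{-N})$ for every $N$. Suppose that a periodic function has $j$th derivative $O(m^{C+j(1-\eta)})$ for each $j$. Integration by parts shows that it is negligibly far from a trigonometric polynomial of degree $\lceil m^{1-\eta/2}\rceil$. Up to negligible error, multiplication by such a function therefore raises degrees by $o(m)$.

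**Step 2: An exactly solvable weight.** Let $\alpha>2$ and $x>0$. Put $\kappa=(2\pi)^{-1}\log(x/c_2)$ and $\omega=(\alpha-1)/2+i\kappa$. For $0<u<2\pi$ define the periodic weights

$$W_0(u)=|(1-e^{iu})^\omega|^2=\{2\sin(u/2)\}^{\alpha-1}e^{\kappa(\pi-u)},\qquad W=(xc_2)^{1/2}W_0.$$

As $(1+|\kappa|)u\to0$, we have $W(u)\sim xu^{\alpha-1}$ for $u>0$ and $W(u)\sim c_2|u|^{\alpha-1}$ for $u<0$. Also $W\ge\min(x,c_2)|2\sin(u/2)|^{\alpha-1}$. For integer $t$ let

$$S_W(m,t)=\sup_{P\in\mathcal T_m}\Big|\int Pe^{-itu}du\Big|^2\Big/\int|P|^2W\,du.$$

We claim that, uniformly in $|t|\le(1-\varepsilon)m$ and $|\kappa|\le C\log m$,

$$S_W(m,t)\sim\frac{2\pi\{(m^2-t^2)/(2m)\}^{\alpha-2}}{(\alpha-2)(xc_2)^{1/2}|\Gamma(\omega)|^2}.\tag{5.3}$$

With $(\cdot)_l$ denoting the rising factorial, consider Askey's polynomials

$$\Pi_j(\zeta)=\sum_{l=0}^j\frac{(\omega+1)_l(\bar\omega)_{j-l}}{l!\,(j-l)!}\,\zeta^l.$$

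The classical beta integral gives

$$\frac1{2\pi}\int e^{ilu}W_0\,du=\frac{(-1)^l\,\Gamma(\alpha)}{\Gamma(\omega+1+l)\Gamma(\bar\omega+1-l)}.$$

Hence, for $0\le d<j$, the integral $\int\Pi_j(e^{iu})e^{-idu}W_0\,du$ is a multiple of

$$\sum_l(-1)^l\binom jl\frac{\Gamma(\omega+1+l)}{\Gamma(\omega+1+l-d)}\,\frac{\Gamma(\bar\omega+j-l)}{\Gamma(\bar\omega+1+d-l)}.$$

This is the $j$th difference of a polynomial of degree $j-1$, so it vanishes and the $\Pi_j$ are orthogonal.

For $j\ge1$, the monic multiple of $\Pi_j$ has constant term of modulus $|\omega|/|\omega+j|$. By Szegő's recursion, successive squared monic norms have ratio $1-|\omega|^2/|\omega+j|^2=j(j+\alpha-1)/|\omega+j|^2$. It follows that

$$\frac1{2\pi}\int|\Pi_j|^2W_0\,du=\frac{\Gamma(\alpha+j)}{j!\,|\Gamma(\omega+1)|^2}.$$

Expand $e^{imu}P(u)$ in this basis and put $l=m+t$. We obtain

$$S_W(m,t)=\frac{2\pi}{(xc_2)^{1/2}|\Gamma(\omega)|^2}\Big|\frac{\Gamma(\omega+1+l)}{l!}\Big|^2\sum_{j=l}^{2m}\Big|\frac{\Gamma(\omega+j-l)}{(j-l)!}\Big|^2\frac{j!}{\Gamma(\alpha+j)}.$$

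The ratio $|\Gamma(y+i\kappa)/\Gamma(y)|^2=\prod_{d\ge0}\{1+\kappa^2/(y+d)^2\}^{-1}$ is at most 1, and tends to 1 uniformly for $y\ge m^{1/2}$. Since $\alpha>2$, the terms with $j-l<m^{1/2}$ form a vanishing fraction of the sum. By Stirling's formula, the product of the last two factors is asymptotic to

$$l^{\alpha-1}\int_l^{2m}(y-l)^{\alpha-3}y^{1-\alpha}dy=\frac{\{l(2m-l)/(2m)\}^{\alpha-2}}{\alpha-2}.$$

This proves (5.3).

**Step 3: The norm of $\ell_r$.** Let $q_{m,r}\in\mathcal T_m$ satisfy $\ell_r(q)=\langle q,q_{m,r}\rangle$ on $\mathcal T_m$. Put $\Lambda(m,r)=\|q_{m,r}\|^2=\sup_q|\ell_r(q)|^2/\|q\|^2$. We show that, as $m\to\infty$ and uniformly for $r|z|\le(1-\varepsilon)m$,

$$\Lambda(m,r)\sim4G(m,ar),\qquad |q_{m,r}|^2p\,d\theta/\Lambda(m,r)\to\mu\ \text{ weakly}.\tag{5.4}$$

*Case $\alpha<2$.* The Cauchy–Schwarz inequality gives $\Lambda\le\int1/p=4G$. For the reverse bound take the test function $Ue^{irz\cdot e_\theta}$, where $U$ is a fixed smooth function with $\|U-1/p\|\le\eta$. By Step 1 it is negligibly far from $\mathcal T_m$.

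*Case $\alpha=2$.* Use the Cauchy–Schwarz inequality at distances greater than $1/m$ from $\pm\pi/2$, and (5.1) elsewhere. This gives $\Lambda^{1/2}\le\{(4+o(1))G\}^{1/2}+C$. Conversely, let $u$ be the distance to $\pm\pi/2$. Put

$$U=\frac2{c_iu}\,h\Big\{\frac{\log(1/u)}{\log m}\Big\}\tag{5.5}$$

on the sides where $\alpha_i=2$, and $U=0$ on the others. Then $\int U\sim4G\int h$ and $\|U\|^2\sim4G\int h^2$. Step 1 again permits the test function $Ue^{irz\cdot e_\theta}$.

*Case $\alpha>2$.* Put $\delta=m^{\eta-1}$ and let $t$ be the integer nearest to $ar$. Let $W^\pm$ be the weight of Step 2 with $x=c_1m^{\Delta(1\pm3\eta)}$. As $\kappa\to\infty$, $|\Gamma(\omega)|^2\sim2\pi\kappa^{\alpha-2}e^{-\pi\kappa}$. So (5.3) shows that, whenever $m'\sim m$,

$$\frac{S_{W^\pm}(m',t)}{G(m,ar)}\to\begin{cases}1,&\Delta=0,\\(1\pm3\eta)^{2-\alpha},&\Delta>0.\end{cases}\tag{5.6}$$

The same holds with $-t$ in place of $t$.

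For $|u|\le2\delta$ we have $rz\cdot e_{\pi/2-u}=rb+tu+O(m\delta^2+\delta)$. Consider a member of $\mathcal T_m$ with unit norm for $p$ or $W^\pm$. By the Cauchy–Schwarz inequality, the integral of its modulus beyond distance $\delta$ from the singular points of the weight is $O(\delta^{1-\alpha/2})$. By (5.1), which also holds for $W^\pm$, linearizing the phase within distance $2\delta$ costs $O\{(m\delta^2+\delta)\delta m^{\alpha/2}\}$. Together these errors are

$$O(m^{(1-\eta)(\alpha-2)/2}+m^{\alpha/2-2+3\eta})=o(G^{1/2}).\tag{5.7}$$

Let $q\in\mathcal T_m$ have $\|q\|=1$, and put $q_\pm(u)=\vartheta(u/\delta)q(\pm\pi/2-u)$. By (5.7) and Step 1, for some $m'\sim m$,

$$|\ell_r(q)|\le\sum_\pm\Big\{S_{W^-}(m',\pm t)\int|q_\pm|^2W^-\Big\}^{1/2}+o(G^{1/2}).$$

On $|u|\le2\delta$ we have $W^-(u)\le\{1+o(1)\}f_\Theta(\pi/2-u)$. The two integrals therefore sum to at most $2+o(1)$, and $\Lambda\le\{4+o(1)\}S_{W^-}(m,t)$.

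For the reverse bound we need that, uniformly in $P\in\mathcal T_m$,

$$\int_{|u|\le2\delta}|P(u)|^2f_\Theta(\pi/2-u)\,du\le\{1+o(1)\}\int|P|^2W^+.\tag{5.8}$$

The weights are asymptotically equal if $\Delta=0$ or $u<0$. Suppose $\Delta>0$, and put $u_0=m^{-1-\eta}$. On $[u_0,2\delta]$ the ratio of the weights is $O(m^{-2\eta\Delta})$. On $[0,u_0]$, $P$ differs from its Taylor polynomial of degree $N-1$ by at most $m^{-\eta N}\|P\|_\infty$. Equivalence of norms on polynomials of fixed degree, together with scaling, gives

$$\int_0^{u_0}|P|^2u^{\alpha_1-1}du\le C_Nu_0^{-\Delta}\int_0^{u_0}|P|^2u^{\alpha-1}du+C_Nm^{-2\eta N}\|P\|_\infty^2.$$

The right-hand side is $O(m^{-2\eta\Delta}+m^{\alpha-2\eta N})\int|P|^2W^+$. Taking $N$ large proves (5.8).

Now let $P$ be extremal for $S_{W^+}(m-\lceil m^{1-\eta/2}\rceil,t)$, with $\int|P|^2W^+=1$ and $\int Pe^{-itu}du>0$. Define a test function by $q(\pi/2-u)=e^{irb}\vartheta(u/\delta)P(u)$ for $|u|\le\pi/2$, and $q(\theta+\pi)=\overline{q(\theta)}$. It is negligibly far from $\mathcal T_m$. By (5.8), $\|q\|^2\le1+o(1)$, and by (5.7), $\ell_r(q)\sim2S_{W^+}(m,t)^{1/2}$. In view of (5.6), the first part of (5.4) follows as $\eta\downarrow0$.

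A unit vector that nearly maximizes $|\ell_r|$ is close to a unimodular multiple of $q_{m,r}/\Lambda^{1/2}$. In each of the three cases, the normalized measures $|q|^2p\,d\theta$ of our test functions approach $\mu$ as $m\to\infty$ and then $\eta\downarrow0$. This proves the second part.

**Step 4: Variance.** Write $q_r=q_{m(r),r}$, and define $\psi$ by (2.2) with $q_r$ in place of $\hat q_r$. Note that $\psi(-y,\theta+\pi)=\psi(y,\theta)$. By Plancherel's theorem and (5.4),

$$\Psi_n\equiv\iint\psi^2p\,dy\,d\theta=\frac1{16\pi^3}\int_0^\tau r^2w(r/\tau)^2\|q_r\|^2dr\sim\frac1{4\pi^3}\int_0^\tau r^2w(r/\tau)^2G\{m(r),ar\}\,dr.\tag{5.9}$$

In particular, $\Psi_n\asymp\tau^3G(M,0)$. We next locate the probability measure $\pi_n=\psi^2p\,dy\,d\theta/\Psi_n$. Its $\theta$-marginal tends to $\mu$, by (5.4).

Fix a real $t$, let $\eta\tau\le r\le(1-\eta)\tau$, and put $\Lambda=\|q_r\|^2$. Each of $q_{r+t}$ and $e^{itz\cdot e_\theta}q_r$ has squared norm asymptotic to $\Lambda$, and its value under $\ell_{r+t}$ is also asymptotic to $\Lambda$. By (5.2), both lie negligibly far from one space $\mathcal T_{m'}$ with $m'\sim m(r)$. On that space,

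$$\|q-q_{m',r+t}\|^2=\|q\|^2-2\Re\,\ell_{r+t}(q)+\Lambda(m',r+t),$$

and $\Lambda(m',r+t)\sim\Lambda$. Hence $\|q_{r+t}-e^{itz\cdot e_\theta}q_r\|^2=o(\Lambda)$, uniformly in these $r$.

Put $F_r=r\,w(r/\tau)e^{-irz\cdot e_\theta}q_r$ for $0<r<\tau$, and $F_r=0$ otherwise. We always have $\|F_r\|^2\le C\tau^2G(M,0)$. Since $\eta$ is arbitrary, it follows that $\int\|F_{r+t}-F_r\|^2dr=o(\Psi_n)$. By Plancherel's theorem,

$$\int|e^{it(y-z\cdot e_\theta)}-1|^2\,d\pi_n\to0\qquad\text{for every }t.$$

Thus $y-z\cdot e_\theta\to0$ in $\pi_n$-probability. By (C2), $E\psi(R,\Theta)^2=\Psi_n\int\mathcal Rf\,d\pi_n=\{D(z)+o(1)\}\Psi_n$.

Splitting the conditional mean at $|y-z\cdot e_\theta|=\eta$ and using the Cauchy–Schwarz inequality gives

$$E\{E(\psi\mid\Theta)^2\}\le C\Psi_n\{\eta+\pi_n(|y-z\cdot e_\theta|>\eta)\}.$$

So this term is $o(\Psi_n)$, and

$$E\{\psi-E(\psi\mid\Theta)\}^2=\{D(z)+o(1)\}\Psi_n.\tag{5.10}$$

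**Step 5: Random design and conditional bias.** We use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]. Consider $n$ independent nonnegative definite $d\times d$ matrices with mean $I$ and norm at most $K$. Their average differs from $I$ in norm by more than $\epsilon\in(0,1)$ with probability at most $2d\exp\{-n\epsilon^2/(3K)\}$.

Apply this in an orthonormal basis of $\mathcal T_M$, where (5.1) permits $K=CM^{\alpha\vee1}$. With $\epsilon_n=(M^{\alpha\vee1}n^{-1}\log n)^{1/4}\to0$, the event

$$\mathcal E=\big\{\,\big|\|q\|_n^2-\|q\|^2\big|\le\epsilon_n\|q\|^2\text{ for all }q\in\mathcal T_M\big\}$$

has probability $1-O(n^{-N})$ for every $N$. For $q\in\mathcal T_{m(r)}$ we have $\langle q,q_r-\hat q_r\rangle=\langle q,\hat q_r\rangle_n-\langle q,\hat q_r\rangle$. Hence $\|\hat q_r-q_r\|\le2\epsilon_n\|q_r\|$ on $\mathcal E$, for large $n$. Let $\mathcal X$ denote the design. By (C2) and Plancherel's theorem, on $\mathcal E$,

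$$n^{-1}\sum_jE\{(\hat\psi-\psi)(R_j,\Theta_j)^2\mid\mathcal X\}\le C\epsilon_n^2\Psi_n.\tag{5.11}$$

Define $\beta_n=E\{\hat f(z)\mid\mathcal X\}-f_\tau(z)$. Then

$$\beta_n=(2\pi)^{-2}\int_0^\tau r\,w(r/\tau)\{\langle\phi_r,\hat q_r\rangle_n-\ell_r(\phi_r)\}\,dr.$$

The expression in braces is unchanged when a member of $\mathcal T_{m(r)}$ is subtracted from $\phi_r$. Its modulus is therefore at most $(\|\hat q_r\|_n+2\pi)E_r$, which gives (4.1) on $\mathcal E$. If $|(A,B)|\le\rho'<\rho$, then (5.2) with $x=\rho r$ gives $E_r\le Ce^{-ck}$. If also $k/\log n\to\infty$, then $\beta_n=O(n^{-N})$ on $\mathcal E$ for every $N$.

**Step 6: Asymptotic normality.** By (5.11), $\hat f(z)-E\{\hat f(z)\mid\mathcal X\}$ differs by $o_p(\sigma_n)$ from the average of the independent variables $\psi(R_j,\Theta_j)-E(\psi\mid\Theta_j)$. Their variance is given by (5.10). By (5.1), (5.9) and (C3),

$$\sup\psi^2\le CM^{\alpha\vee1}\tau\,\Psi_n=o(n\Psi_n).$$

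So Lindeberg's condition holds. The same bound shows that $n^{-1}\sum_j\psi(R_j,\Theta_j)^2$ has variance $o(\Psi_n^2)$. Together with (5.11), this gives $\hat\sigma_n/\sigma_n\to1$ in probability. $\square$

### PROOF OF THEOREMS 4.2 AND 4.3

**Step 1: Upper bounds.** Both classes are bounded in a Hölder norm, so the functions $\mathcal Rf$ are uniformly bounded and equicontinuous. Hence (5.10) and (5.11), which did not use $D(z)>0$, hold uniformly over the class and over $|z|\le\rho'<\rho$.

Take $k=(\tau\log n)^{1/2}$ and $\rho>(1+b_0^2)^{1/2}$. Then (C3) holds, $k=o(\tau)$ and $k/\log n\to\infty$. Truncate the estimator to $[0,n]$ and set it to zero off $\Omega$. The contributions of $\mathcal E^c$ and $\beta_n$ to the risk are $O(n^{-N})$. The variance contribution at $z$ is at most

$$\frac{D(z)+o(1)}{4\pi^3n}\,\tau^3G(\rho\tau,a\tau)\int_0^1t^{\lambda-1}w(t)^2dt.\tag{5.12}$$

Over $\mathcal G_\varepsilon$ or $\mathcal S_\varepsilon$, $D(z)$ is within $O(\varepsilon)$ of its value at $f_0$. If $\alpha\le2$, then $G(\rho\tau,a\tau)\sim G(\tau,a\tau)$.

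If $\alpha>2$, apply the method instead to the covariate $X/\eta$, for which the coefficients are $(A,\eta B)$. Use cutoff $\tau/\eta$ and $\rho=1+\eta b_0$, and estimate $f(a,b)$ by $\eta$ times the estimate at $(a,\eta b)$. The tail constants become $c_i\eta^{-\alpha_i}$ and the slope density becomes $f_B(b)/\eta$. The powers of $\eta$ cancel, so (5.12) holds with this $\rho$, which is arbitrarily near 1. On the original scale the taper is $w\{(\eta^2\xi_1^2+\xi_2^2)^{1/2}/\tau\}$. It lies between $w(|\xi|/\tau)$ and 1, so the following bias bounds remain valid.

For Theorem 4.2 take $w=1$ on $[0,1]$. The squared bias is at most $CQ\int_{|\xi|>\tau}e^{-2\gamma|\xi|^\nu}d\xi=O(\tau^2/n)$. This is $o\{v_\tau(z)/n\}$, and the upper bound follows.

For Theorem 4.3 take $w(t)=1-(t^s-\eta)_+$ on $[0,1]$. For any fixed $T$ and large $n$, the integrated squared bias is at most

$$\tau^{-2s}\Big\{Q-(2\pi)^{-2}\int_{|\xi|\le T}|\xi|^{2s}|\phi|^2d\xi\Big\}.$$

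Over $\mathcal S_\varepsilon$, the supremum of the braces tends to $Q'$ as $\varepsilon\downarrow0$ and then $T\to\infty$. Over $\mathcal S$, which is compact in the uniform norm, it tends to $Q-\inf|f|_s^2$ as $T\to\infty$. As $\eta\downarrow0$, our risk bound thus becomes

$$Q'\tau^{-2s}+\frac{V_\tau}n\int_0^1t^{\lambda-1}(1-t^s)^2dt=\frac{V_\tau}n\int_0^1t^{\lambda-1}(1-t^s)\,dt=Q'\Big(1+\frac{2s}\lambda\Big)\tau^{-2s},\tag{5.13}$$

where we have used (4.2).

**Step 2: Information.** Write $\mathcal Fg(\xi)=\int g(y)e^{i\xi\cdot y}dy$. A function is now called negligible if each of its Schwartz seminorms is $O(\tau^{-N})$ for all $N$. Let $g$ be real, smooth and supported in a fixed compact set $K$ inside $\Omega$. Put $d_K(\theta)=\min_{y\in K}\mathcal Rf_0(y\cdot e_\theta,\theta)$, a positive continuous function. By the projection-slice and Plancherel theorems, with $\theta=\arg\xi$,

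$$I(g)\equiv\iint\frac{(\mathcal Rg)^2}{\mathcal Rf_0}\,p\ \le\ \frac1{2\pi}\int|\mathcal Fg(\xi)|^2\frac{f_\Theta(\theta)}{|\xi|\,d_K(\theta)}\,d\xi.\tag{5.14}$$

A negligible change in $g$ alters the square root of the right-hand side by $O(\tau^{-N})$.

We use submodels $f_t=f_0+\sum_it_i(g_i-f_0\int g_i)$, in which the $g_i$ have such supports and $\|\sum t_ig_i\|_\infty\to0$. Then $f_t/f_0\to1$ uniformly inside $\Omega$. So $f_t$ is a density, and the sample has Fisher information at most $\{1+o(1)\}nI(g_i)$ for $t_i$. In every construction below, $\int g_i=O(\tau^{-N})$.

We apply the van Trees inequality [Gill and Levit (1995)] in the following form. Suppose that a scalar parameter has a smooth, compactly supported prior with information $J$, and that the model has information at most $I$. Then the Bayes squared error for an affine function of the parameter, with slope $c$, is at least $c^2/(I+J)$.

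For $\alpha>2$ we need a continuous version of the extremal polynomials. Put $m=\lfloor(1-\eta)\tau\rfloor$, with $\delta$ and $W^+$ as before. For $P\in\mathcal T_m$ define

$$H_P(x)=\frac\tau{2\pi}\int\vartheta(u/\delta)P(u)e^{-i\tau xu}du.$$

Its transform $\mathcal FH_P(\xi_1)=\vartheta\{\xi_1/(\tau\delta)\}P(\xi_1/\tau)$ is supported in $|\xi_1|\le C\tau^\eta$.

Suppose that $\int|P|^2W^+=1$. Then $H_P$ is negligible on $|x|\ge1-\eta/2$. Indeed, the coefficients of $P$ are polynomially bounded, $\mathcal F\vartheta$ decreases rapidly, and $\delta|j-\tau x|\ge c\tau^\eta|x|$ there for $|j|\le m$. By (5.6) and (5.7), uniformly for $|a|\le1-2\eta$,

$$\sup_P|H_P(a)|^2\sim(\tau/2\pi)^2S(a).\tag{5.15}$$

Here $S(a)=S_{W^+}(m,t)$, with $t$ the integer nearest to $a\tau$. The ratio $S(a)/G(\tau,a\tau)$ tends to 1, locally uniformly in $|a|<1$, as $\tau\to\infty$ and then $\eta\downarrow0$.

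Suppose next that $g$ is real and $\mathcal Fg(\xi_1,v)=\mathcal FH_P(\xi_1)Z(v)$ for $v>0$, where $Z$ is supported in $[\eta\tau/2,\tau]$. On this support $|\xi|\sim v$ and, since $\alpha_1\le\alpha$ and $v\le\tau$,

$$f_\Theta(\arg\xi)\le\{1+o(1)\}(\tau/v)^{\alpha-1}f_\Theta(\pi/2-\xi_1/\tau).$$

By (5.8), the right-hand side of (5.14) is at most

$$\frac{1+o(1)}{\pi\,d_K(\pi/2)}\int|Z(v)|^2(\tau/v)^\alpha dv.\tag{5.16}$$

**Step 3: Lower bound in Theorem 4.2.** We take one perturbation $g=\chi g_0$. The cutoff $\chi$ is fixed, has support $K$ and satisfies $\int|\mathcal F\chi|e^{\gamma|\xi|^\nu}d\xi<\infty$. Such cutoffs exist because $\nu<1$. Let $\bar I$ denote the bound on $I(g)$ obtained below.

If $\alpha\le2$, let $\chi=1$ near $z$, and put

$$\mathcal Fg_0(re_\theta)=r\,h(r/\tau)U(\theta)e^{irz\cdot e_\theta}.$$

For $\alpha<2$, take $U$ real, smooth, $\pi$-periodic and within $\eta$ of $d_{\{z\}}/p$ in $L^2(p)$. For $\alpha=2$, take $U$ from (5.5) with $m=\lfloor\tau\rfloor$. The derivatives of order $j$ of $e^{-iz\cdot\xi}\mathcal Fg_0(\xi)$ are $O(\tau^{2-j\eta})$, so $g-g_0$ is negligible. By Fourier inversion and (5.14),

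$$g(z)=\frac{\tau^3}{4\pi^2}\int t^2h\,dt\int U\,d\theta,\qquad \bar I\sim\frac{\tau^3}\pi\int t^2h^2dt\int\frac{U^2p}{d_K}\,d\theta.$$

If $\alpha>2$, let $\chi=1$ near the segment $[-1+\eta/2,1-\eta/2]\times\{b\}$. Choose $P$ extremal in (5.15), with $H_P(a)>0$. Take $g_0$ of the form considered in (5.16), with $Z(v)=(v/\tau)^\alpha h(v/\tau)e^{ivb}$. Again $g-g_0$ is negligible, and

$$g(z)\sim\frac{\tau^2S(a)^{1/2}}{2\pi^2}\int t^\alpha h\,dt,\qquad \bar I\sim\frac\tau{\pi\,d_K(\pi/2)}\int t^\alpha h^2dt.$$

In either case, by taking $\eta$ small and shrinking $K$, we can make the limit of $g(z)^2/\{\bar I\,v_\tau(z)\}$ arbitrarily close to $1/\lambda$.

Let $|t|\le T(n\bar I)^{-1/2}$. The transform $\mathcal Fg_0$ vanishes for $|\xi|>(1-\eta/2)\tau$. By subadditivity of $|\xi|^\nu$ and Young's inequality,

$$\|e^{\gamma|\xi|^\nu}\mathcal F(tg)\|_2=O\big(\tau^Cn^{\{(1-\eta/2)^\nu-1\}/2}\big)\to0.$$

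Hence $f_t\in\mathcal G_\varepsilon$ for large $n$. A fixed prior rescaled to this interval has information $Cn\bar I/T^2$. The van Trees inequality bounds the risk below by $\{1+o(1)\}g(z)^2/\{n\bar I(1+C/T^2)\}$. Letting $T\to\infty$ completes the proof of Theorem 4.2.

**Step 4: An orthonormal system.** We construct real functions $\Phi_i$, orthonormal in $L^2(\Omega)$, and perturbations $g_i=\chi\Phi_i$, where $\chi$ is a fixed cutoff with values in $[0,1]$. They come with numbers $r_i\in[\eta\tau,(1-\eta)\tau]$ and $I_i>0$ having the following properties.

(a) Uniformly in $i$, we have $\int g_i\Phi_i\ge1-\eta+o(1)$, $I(g_i)\le\{1+o(1)\}I_i$ and $|g_i|_s\le\{1+o(1)\}r_i^s$.

(b) For all real $t_i$, $|\sum t_ig_i|_s^2\le C\tau^{2s}\sum t_i^2$.

(c) The measure with mass $(V_\tau I_i)^{-1}$ at each $r_i/\tau$ converges weakly to $c_0t^{\lambda-1}dt$ on $[\eta,1-\eta]$. Here $c_0\le1$, and $c_0$ is arbitrarily near 1 if $\eta$ and the mesh $l$ below are small enough.

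*Case $\alpha\le2$.* Fill all but a small part of $\Omega$ with disjoint squares of side $l$. On each square let $\chi$ be smooth, with mean at least $1-\eta$ and support $K$ inside the square. For the $\Phi_i$ take $\sqrt2\,l^{-1}\cos(\xi\cdot y)$ and $\sqrt2\,l^{-1}\sin(\xi\cdot y)$, restricted to a square, where

$$\xi\in(2\pi/l)\mathbb Z^2,\qquad \xi_1\ge\tau^\eta,\qquad r_i=|\xi|\in[\eta\tau,(1-\eta)\tau].$$

The transform $\mathcal Fg_i$ is negligible beyond distance $\tau^{\eta/2}$ from $\pm\xi$. Within that distance the weight in (5.14) varies by a factor $1+o(1)$. Since $\|g_i\|_2\le1$, property (a) holds with $I_i=2\pi f_\Theta(\theta)/\{|\xi|d_K(\theta)\}$. On one square, the sum of $I_i^{-1}$ over $t_1\le r_i/\tau\le t_2$ is asymptotic to

$$\frac{l^2\tau^3}{4\pi^3}\int_{t_1}^{t_2}t^2dt\int_{\cos\theta\ge\tau^{\eta-1}}\frac{d_K(\theta)}{f_\Theta(\theta)}\,d\theta.\tag{5.17}$$

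When $\alpha=2$, the last integral is asymptotic to $(1-\eta)G(\tau,0)d_K(\pi/2)$.

*Case $\alpha>2$.* Choose a basis $P_j$ of $\mathcal T_m$ that is orthonormal for $W^+$ and makes the $H_{P_j}$ orthogonal in $L^2(-1,1)$. Let $n_j$ be the norm of $H_{P_j}$ in the latter space. The sum $\sum_j|H_{P_j}(a)|^2$ equals the supremum in (5.15). Therefore

$$\sum_jn_j^2\ge\{1+o(1)\}(\tau/2\pi)^2\int_{|a|\le1-2\eta}S(a)\,da.$$

This remains true after we discard the indices with $n_j\le1$, of which there are $O(\tau)$.

Divide $\Omega$ into horizontal strips of height $l$. On each strip let $\chi(y)=\chi_1(y_1)\chi_2(y_2)$ be smooth with support $K$ inside the strip. Take $\chi_1=1$ on $|y_1|\le1-\eta/2$, and let $\chi_2$ have mean at least $1-\eta$. For the $\Phi_i$ take the real and imaginary parts, restricted to a strip, of

$$(2/l)^{1/2}n_j^{-1}H_{P_j}(y_1)e^{-ivy_2},\qquad r_i=v\in(2\pi/l)\mathbb Z\cap[\eta\tau,(1-\eta)\tau].$$

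Up to a negligible function, $g_i$ has the form considered in (5.16), with $Z$ supported within $\tau^{1/2}$ of $v$ and $\int|Z|^2\le\pi/n_j^2$. Thus (a) holds with $I_i=(\tau/v)^\alpha/\{n_j^2d_K(\pi/2)\}$. On one strip, the sum corresponding to (5.17) is asymptotic to

$$\frac{l\tau}\pi\,d_K(\pi/2)\sum_jn_j^2\int_{t_1}^{t_2}t^\alpha dt.\tag{5.18}$$

Sum (5.17) or (5.18) over the cells and compare with the definition of $V_\tau$. This yields (c), after all the $I_i$ are enlarged by a common factor if necessary.

On each cell, $\sum t_i\Phi_i$ is the restriction of a function with frequencies $O(\tau)$. Bernstein's $L^2$ inequality and Leibniz's rule give (b) for integer orders; for strips we also use the negligible tails of the $H_{P_j}$. Interpolation gives (b) for general $s$.

**Step 5: Lower bound in Theorem 4.3.** Let $\zeta_i$ be independent with a common smooth, symmetric, compactly supported density, having variance 1 and information at most $1+\eta$. Put

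$$t_i=\varsigma_i\zeta_i,\qquad \varsigma_i^2=(nI_i)^{-1}\{(\tau/r_i)^s-1\},\qquad g=\sum t_ig_i.$$

By (c) and (4.2),

$$\limsup\sum\varsigma_i^2r_i^{2s}<Q',\qquad \sum\varsigma_i^2=O(\tau^{-2s}),\qquad \max\varsigma_i^2=o(\tau^{-2s}).$$

The last relation holds because the limit in (c) has no atoms. For every value of the $\zeta_i$ we have $\|g\|_2=O(\tau^{-s})$ and, by (b), $|g|_s=O(1)$. Hence $\|g\|_\infty\le C\|g\|_2^{1-1/s}|g|_s^{1/s}\to0$.

Let $\langle\cdot,\cdot\rangle_s$ be the inner product of $|\cdot|_s$. The matrix $(\varsigma_i\varsigma_j\langle g_i,g_j\rangle_s)$ has trace with upper limit below $Q'$, by (a), and norm $o(1)$, by (b). Consequently $|g|_s^2$ has variance $o(1)$ and $\langle f_0,g\rangle_s$ has second moment $o(1)$. It follows that $f_t\in\mathcal S_\varepsilon$ with prior probability tending to 1.

Every $f_t$ lies in an $L^2$ ball of radius $C\tau^{-s}$ about $f_0$, and projecting an estimator onto that ball does not increase its loss. The event $f_t\notin\mathcal S_\varepsilon$ then contributes $o(\tau^{-2s})$ to the Bayes risk.

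By Bessel's inequality, the loss is at least $\sum_i\{\int(\tilde f-f_t)\Phi_i\}^2$. Apply the van Trees inequality to the $i$th term, conditionally on the other coordinates. The Bayes risk is at least

$$\frac{(1-\eta)^2+o(1)}{1+\eta}\sum_i\frac1{nI_i+\varsigma_i^{-2}}=\frac{(1-\eta)^2+o(1)}{1+\eta}\sum_i\frac{1-(r_i/\tau)^s}{nI_i}.$$

By (c), this matches (5.13) as $\eta\downarrow0$ and $c_0\uparrow1$, which proves the local assertion.

For the global assertion, apply the local lower bound at an interior $f_0$ with $|f_0|_s^2$ near its infimum. Such an $f_0$ is obtained by mixing a near-minimizer with a small amount of a smooth density that vanishes off $\Omega$ and is positive inside it. $\square$
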